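# COALITIONAL PERSONALIZED FEDERATED LEARNING WITHOUT STABILITY: THE CORE IS $\Sigma_2^p$-COMPLETE ON THE LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In coalitional personalized federated learning (CPFL), an agent's error is her squared distance to the mean of her coalition plus an equal share of a fixed variance. The paper that introduced this hedonic game asked how to find strict core stable coalition structures, and whether its stability results extend beyond one dimension. We resolve both questions. The core can be empty with one-dimensional parameters, both for atomic agents with equal sample sizes and for non-atomic agents with a Gaussian mixture density. Our main theorem is that deciding whether the core, or the strict core, is non-empty is $\Sigma_2^p$-complete, even though each agent is described by a single number. In two dimensions, we show that even individually stable coalition structures of atomic agents can fail to exist.

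## 1 INTRODUCTION

Federated learning lets clients reduce the variance of their estimates by averaging their models. When their distributions differ, averaging also introduces bias, so each client cares about who her partners are. A server that groups self-interested clients therefore needs a grouping from which they will not deviate.

The CPFL model (Anonymous, n.d.) captures this problem in a simple form. Agent $k$ has a prior mean $x_k\in\mathbb R^d$. With equal sample sizes, her error in a coalition $C$ with mean $x_C$ is, up to a constant,
$$\|x_k-x_C\|^2+T/|C|.$$
That paper studies the case $d=1$ under two restricted kinds of deviation: moves by one agent, and secessions from one coalition. It leaves two problems open. One is stability against arbitrary groups, that is, the strict core. The other is stability for $d\ge2$.

There are good reasons to expect positive answers. On the line, the social optimum is computable in polynomial time. In every dimension, it is immune to secessions. Moreover, the game has no pairwise valuations, network or weights in which to encode a hard problem. We show that stability nevertheless fails, and that the core problem is as hard as in any class of hedonic games with efficiently computable preferences.

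**Contributions.**

1. **The core can be empty on the line** (Theorem 3.3). Four distinct locations suffice. Emptiness survives perturbation and occurs for smooth non-atomic populations (Corollary 3.4), so it is caused neither by ties nor by indivisibility.
2. **Core and strict core existence are $\Sigma_2^p$-complete on the line**, with equal sample sizes (Theorem 4.1). Unless the polynomial hierarchy collapses, neither existence nor non-existence has short, efficiently checkable certificates.
3. **Individual stability can fail in the plane** (Theorem 5.1). Hence the pair of stability properties sought in the CPFL paper cannot be guaranteed for atomic agents in any dimension $d\ge2$.

### 1.1 Related Work

**Hedonic Games.** Core existence is $\Sigma_2^p$-complete for additively separable games (Woeginger, 2013), as is strict core existence (Peters, 2017). Core existence is also $\Sigma_2^p$-complete for fractional games (Aziz et al., 2019). Hanaka et al. (2024) obtain this hardness for additively separable games of bounded vertex cover number. Like us, they start from a quantified subset sum problem. All these reductions design a graph of valuations, whereas we can only place points on a line. Our planar example ends in an odd cycle of moves, a standard obstruction to individual stability (Bogomolnaia & Jackson, 2002; Brandt et al., 2023).

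**Spatial Coalition Formation.** CPFL is a quadratic version of jurisdiction formation with equal cost sharing (Alesina & Spolaore, 1997). The closest earlier result is due to Bogomolnaia et al. (2008), who show that the core can be empty on the line with linear distances and facilities at medians. We know of no earlier $\Sigma_2^p$-hardness result for such a model. If only intervals of a finite line may form, a core stable structure exists (Greenberg & Weber, 1986; Demange, 2004). Milchtaich & Winter (2002) and de la Haye et al. (2026) study unilateral moves under distance costs with a bounded number of groups and no vetoes. In those models, equilibria exist on the line, and Milchtaich & Winter show that they can fail in higher dimensions.

**Game-Theoretic Federated Learning.** Donahue & Kleinberg (2021a;b) introduced model-sharing games, in which agents have a common prior and differ in sample size. Hasan (2026) obtains unilateral stability through monetary transfers. Our agents have equal sample sizes and make no transfers.

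## 2 PROBLEM FORMULATION AND PRELIMINARIES

### 2.1 Agents and Coalitions

The agents form a finite measure space, and $|C|$ denotes the mass of a set $C$. In the **atomic** regime, there are finitely many agents, each of mass one. In the **non-atomic** regime, the measure is atomless and null sets are ignored. We call $x_k$ the *location* of agent $k$.

A *coalition* is any measurable set of positive mass. A *coalition structure* is a finite or countable partition into coalitions. For a constant $T>0$, the error at location $x$ in coalition $C$ is
$$E(x,C)=\|x-x_C\|^2+\frac{T}{|C|},$$
where $x_C$ is the mean location in $C$. This is the error in equations (4) and (7) of Anonymous (n.d.), without its additive constant.

The *moment* of $C$ about a point $h$ is $\sigma_h(C)=\int_C(x_k-h)\,dk$. Expanding the square gives
$$E(h+\xi,C)=\|\xi\|^2+\frac{T-2\langle\xi,\sigma_h(C)\rangle}{|C|}+\frac{\|\sigma_h(C)\|^2}{|C|^2}.\tag{1}$$

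### 2.2 Solution Concepts

**Definition 2.1 (Core Stability).** A coalition $S$ *blocks* a structure if every member has strictly lower error in $S$. It *weakly blocks* if no member has higher error and some have lower error. The *core* is the set of structures with no blocking coalition. The *strict core* is the subset with no weakly blocking coalition.

**Definition 2.2 (Individual Stability).** An atomic structure is *individually stable* if no agent can strictly lower her error by leaving to be alone, or by joining another coalition without raising the error of any of its members.

The CPFL paper treats leaving to be alone as a secession. A structure that is both in-coalition core stable and individually stable in its sense therefore satisfies Definition 2.2.

## 3 CORE STABILITY WITH ATOMIC AND NON-ATOMIC AGENTS

### 3.1 Two-Block Instances

A *two-block instance* on the line has a block $P$ of mass $M$ at $-1$ and a block $Q$ of mass $M$ at $+1$. The remaining agents have total mass at most $\Lambda$ and locations satisfying $1\le|x|\le\Lambda$, where $\Lambda\ge2$. We require
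$$T=2M+4\eta+O(1/M),\qquad 1\le\eta\le\Lambda,$$
so the blocks barely prefer merging to staying apart.

**Notation.** In Sections 3 and 4 and their proofs, $O(\cdot)$ hides a factor bounded by a fixed polynomial in $\Lambda$. We assume $M\ge\Lambda^{c_0}$ for a sufficiently large absolute integer $c_0$.

For $h\in\{-1,1\}$, let $G_h$ be the set of all agents on the same side of the origin as $h$. The *utility* of a coalition to the block at $h$ is its rescaled saving over staying alone:
$$U_h(C)=\frac M2\Big(\frac TM-E(h,C)\Big).$$

**Lemma 3.1.** *In a two-block instance:*

*(a) If $|C|=M+k$, where $k$ and $\sigma_h(C)$ are $O(1)$, then $U_h(C)=k+O(1/M)$.*

*(b) If $|C|=2M+k$, where $k$ and $\sigma_0(C)$ are $O(1)$, then*
$$U_h(C)=\eta+\frac k4+\frac{h\,\sigma_0(C)}2+O(1/M).$$

*(c) If $U_h(C)\ge-1$ for both $h$, then the hypothesis of (b) holds.*

Thus a block on its own welcomes extra agents wherever they are located. Once the blocks have merged, an unbalanced set of outsiders hurts one of them.

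We say that $S$ blocks *firmly* if $|S|\ge M$ and every member lowers her error by at least $M^{-2}$. We write $\bar C$ for the complement of $C$.

**Lemma 3.2.** *A structure that is not firmly blocked has one of two forms.*

*(Merged) It contains a coalition $C$ that satisfies the hypothesis of Lemma 3.1(b) and, for both $h$,*
$$U_h(C)\ge|G_h\cup\bar C|-M-O(1/M).\tag{2}$$

*(Split) It contains distinct coalitions $C_{-1}$ and $C_1$ such that, for both $h$,*
$$\big||C_h|-|G_h|\big|<\tfrac1{16},\qquad \sigma_h(C_h)=O(\sqrt M),$$
*and every member of the block at $h$ has error at least $E(h,C_h)$.*

### 3.2 An Empty Core

**Theorem 3.3.** *Place masses $1,M,M,1$ at $-2,-1,1,10$, and let $T=2M+9/2$. For all sufficiently large integers $M$, every coalition structure is firmly blocked. This holds in both regimes.*

Here $\eta=9/8$. If each block takes the outlier on its own side, both have utility about $1$, so they prefer to merge without the outliers. Either block can then recruit both stranded outliers and obtain about $2$. The other block then wins back its own outlier, and the cycle repeats.

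**Corollary 3.4.** *The core remains empty under all sufficiently small $L^1$ perturbations of the locations. In particular, it is empty for some mixture of four Gaussian densities, which is positive, continuous and light-tailed.*

## 4 COMPLEXITY OF CORE STABILITY WITH ATOMIC AGENTS

The input is a rational $T$ and an explicit list of rational locations, one per agent, written in binary.

**Theorem 4.1.** *For every fixed $d\ge1$, deciding whether the core is non-empty is $\Sigma_2^p$-complete, and so is deciding whether the strict core is non-empty. Already for $d=1$, it is $\Sigma_2^p$-hard to distinguish instances with a non-empty strict core from instances with an empty core.*

We reduce from GENERALIZED SUBSET SUM, which is $\Sigma_2^p$-complete (Berman et al., 2002; see also Schaefer & Umans, 2002). Given integer lists $(a_i)$ and $(b_j)$ and an integer $t$, it asks whether
$$\exists I\ \forall J:\quad a(I)+b(J)\ne t,\tag{3}$$
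where $a(I)=\sum_{i\in I}a_i$ and $b(J)=\sum_{j\in J}b_j$. We may assume the entries are non-negative, by complementing the choice of each negative entry and adjusting $t$.

### 4.1 The Base Instance

Let $c\ge2$ be an integer at least as large as the length of each list. Set
$$\kappa=2c+1,\quad D=3\kappa^3,\quad \eta=(c+1)\kappa,\quad e=2c(c+1)\kappa,$$
$$\Lambda=\kappa D,\quad M=\Lambda^{c_0},\quad m=M+\eta.$$
Note that $D>3e$. In addition to $P$ and $Q$, there are three groups.

| Group | Number of agents | Location |
|---|---|---|
| $L$ | $(c+1)\kappa$ | $-\kappa-cD$ |
| $F$ | $\kappa$ | $1$ |
| $R$ | $c\kappa$ | $-\kappa+(c+1)D$ |

Thus $|G_{-1}|=|G_1|=m$. We call the members of $L\cup R$ *far* agents. The base instance uses the constant $T_0$ defined by
$$\frac{e^2}{m^2}+\frac{T_0}{m}=1+\frac{T_0}{2M}.\tag{4}$$
Solving gives $T_0=2M\frac{M+\eta}{M-\eta}(1-e^2/m^2)=2M+4\eta+O(1/M)$, so this is a two-block instance.

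A structure $\{C_{-1},C_1\}$ is *canonical* if:

- $C_{-1}$ consists of $P$, $(c+1)^2$ members of $L$, and $c(c+1)$ members of $R$;
- $C_1$ consists of $Q\cup F$, the other $c(c+1)$ members of $L$, and the other $c^2$ members of $R$.

In a canonical structure, $|C_h|=m$ and $\sigma_h(C_h)=-e$ for both $h$. By (4), both blocks are then exactly indifferent to forming $P\cup Q$.

For $J\subseteq F$, let $S_J$ denote any coalition consisting of $P$, $J$, and $M-|J|$ members of $Q$.

**Lemma 4.2.** *In the base instance, a coalition with $U_h\ge\eta-1/8$ for both $h$ has the form $S_J$.*

**Lemma 4.3.** *In the base instance, every non-canonical structure is firmly blocked.*

The choice of a canonical structure will be the existential quantifier in (3). The choice of $S_J$ will be the universal one.

### 4.2 Encoding the Quantifiers

Label distinct members of $R$ by the $a_i$, and distinct members of $F$ by the $b_j$. Their other members have label zero. Let $A=\sum_i a_i$ and $B=\sum_j b_j$, and put
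$$\lambda=\frac{m^2}{2e},\qquad g=2t-A-\frac{MB}{\lambda},\qquad \tau=\frac12-t+A+(c+1)g.$$
The *perturbed instance* is obtained as follows.

1. Add $\varepsilon\lambda a$ to the location of each member of $R$ with label $a$.
2. Subtract $\varepsilon Mb$ from the location of each member of $F$ with label $b$.
3. Add $\varepsilon\lambda g/(c+1)$ to the location of each member of $L$.
4. Number the far agents $1,\dots,\kappa^2$, and add a further $\varepsilon2^{-j}$ to the location of the $j$-th.
5. Define $T$ by $(T-T_0)\big(\frac1m-\frac1{2M}\big)=\varepsilon\tau$.

All these changes are proportional to $\varepsilon$. Let $W$ be the least positive integer such that $|T-T_0|$ and the total absolute displacement are both at most $\varepsilon W$. Set $\varepsilon=M^{-3}W^{-2}$. Every error in every coalition then changes by $O(M^{-3})$, so coalitions that blocked firmly still block.

**Lemma 4.4.** *Consider a canonical structure in the perturbed instance. Let $I=R\cap C_1$ and $J\subseteq F$. For both $h$,*
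$$E(h,C_h)-E(h,S_J)=\varepsilon\Big(\frac12-h\big(a(I)+b(J)-t\big)+\theta_h\Big),\qquad|\theta_h|<\frac14.$$

So both blocks prefer $S_J$ if $a(I)+b(J)=t$, and otherwise one of them strictly objects. The next lemma excludes all other deviations.

**Lemma 4.5.** *In the perturbed instance, every coalition that weakly blocks a canonical structure has the form $S_J$.*

## 5 INDIVIDUAL STABILITY WITH HIGH-DIMENSIONAL PARAMETERS

**Theorem 5.1.** *For every $d\ge2$, there is an atomic instance with equal sample sizes that has no individually stable coalition structure.*

It suffices to work in the plane. Let $T=30000$, and read indices modulo $3$. There are three blocks $H_i$, consisting of $N_i$ agents at $h_i$, and three single *guests* at $g_i$. We start from
$$h_0=(0,0),\quad h_1=(198,66),\quad h_2=(60,180),$$
$$g_0=(110,0),\quad g_1=(129,123),\quad g_2=(0,100).$$
Guest $i$ is equidistant from $h_i$ and $h_{i+1}$, and we call her *adjacent* to these two blocks. She is *at home* with $H_i$ and *away* with $H_{i+1}$.

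Let $\mathrm{home}_i$ and $\mathrm{away}_i$ be her errors as the only guest of the respective block. A superscript $+$ means that the block's other adjacent guest is also present.

We choose $N_0$ sufficiently large, then $N_2$ sufficiently large given $N_0$, and then $N_1$ sufficiently large given both.

**Lemma 5.2.** *The six points can be moved by $O(1/N_0)$ so that, for every $i$,*
$$\mathrm{away}_i^+<\mathrm{home}_i^+\le\mathrm{home}_i<\mathrm{away}_i.\tag{5}$$

**Lemma 5.3.** *In an individually stable structure of the resulting instance, each block lies in a single coalition, whose other members are adjacent guests.*

By (5), guest $i$ wants to be away exactly when guest $i+1$ is at home. These three conditions cannot all be met.

**Remark 5.4.** Theorem 3.5 of Anonymous (n.d.) states that its algorithm BISCAN returns an individually stable structure on the line. We do not use that theorem, and the algorithm overlooks moves between non-adjacent coalitions. For $T=100$ and locations $(0,10,10,10,16,16,19)$, it returns $\{1,2\},\{3,4,5,6\},\{7\}$. If agent $2$ joins agent $7$, their errors fall from $75$ and $100$ to $70.25$. We therefore do not claim that dimension two is the smallest possible in Theorem 5.1.

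## 6 CONCLUSION

Heterogeneous prior means alone can destroy stability in federated mean estimation. On the line, the social optimum is easy to compute, but core existence is $\Sigma_2^p$-complete. In the plane, single agents can keep moving even when every move needs unanimous consent from the receiving coalition.

Our instances are large and their gains from deviation can be small, so they concern exact stability. The best achievable approximation factor, the complexity of the core with unary inputs, and the existence of individually stable structures on the line are not determined here.

## REFERENCES

A. Alesina and E. Spolaore. On the number and size of nations. *Quarterly Journal of Economics*, 112:1027–1056, 1997.

Anonymous. Coalitional personalized federated learning: A hedonic game perspective. Manuscript under review, n.d.

H. Aziz, F. Brandl, F. Brandt, P. Harrenstein, M. Olsen, and D. Peters. Fractional hedonic games. *ACM Transactions on Economics and Computation*, 7(2), 2019.

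P. Berman, M. Karpinski, L. Larmore, W. Plandowski, and W. Rytter. On the complexity of pattern matching for highly compressed two-dimensional texts. *Journal of Computer and System Sciences*, 65(2):332–350, 2002.

A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 38(2):201–230, 2002.

A. Bogomolnaia, M. Le Breton, A. Savvateev, and S. Weber. Stability of jurisdiction structures under the equal share and median rules. *Economic Theory*, 34(3):525–543, 2008.

F. Brandt, M. Bullinger, and A. Wilczynski. Reaching individually stable coalition structures. *ACM Transactions on Economics and Computation*, 11, 2023.

M. de la Haye, P. Lenzner, F. Soheil, and M. Wunderlich. Metric hedonic games on the line. arXiv:2602.05888, 2026.

G. Demange. On group stability in hierarchies and networks. *Journal of Political Economy*, 112(4), 2004.

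K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. *AAAI*, 2021a.

K. Donahue and J. Kleinberg. Optimality and stability in federated learning: A game-theoretic approach. *NeurIPS*, 2021b.

J. Greenberg and S. Weber. Strong Tiebout equilibrium under restricted preferences domain. *Journal of Economic Theory*, 38(1), 1986.

T. Hanaka, N. Köhler, and M. Lampis. Core stability in additively separable hedonic games of low treewidth. arXiv:2402.10815, 2024.

C. Hasan. Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach. arXiv:2607.26788, 2026.

I. Milchtaich and E. Winter. Stability and segregation in group formation. *Games and Economic Behavior*, 38(2), 2002.

D. Peters. Precise complexity of the core in dichotomous and additive hedonic games. *Algorithmic Decision Theory*, 2017.

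M. Schaefer and C. Umans. Completeness in the polynomial-time hierarchy: A compendium. *SIGACT News*, 33(3), 2002.

G. J. Woeginger. A hardness result for core stability in additive hedonic games. *Mathematical Social Sciences*, 65(2), 2013.

## APPENDIX

### A.1 Omitted Proofs for Section 3

**Proof of Lemma 3.1.** For (a), equation (1) gives
$$U_h(C)=\frac{Tk}{2(M+k)}+O(1/M)=k+O(1/M).$$

For (b), apply (1) about the origin:
$$E(h,C)=2+\frac{2\eta-k/2-h\sigma_0(C)}M+O(M^{-2}).$$
Subtract this from $T/M=2+4\eta/M+O(M^{-2})$ and multiply by $M/2$.

For (c), the hypothesis gives $(1+|x_C|)^2+T/|C|\le2+O(1/M)$. Also $T/|C|\ge T/(2M+\Lambda)\ge1-O(1/M)$. Hence $x_C=O(1/M)$ and $T/|C|=1+O(1/M)$. It follows that $|C|=2M+O(1)$ and $\sigma_0(C)=O(1)$. ∎

**Proof of Lemma 3.2.** Among the coalitions meeting the block at $h$, let $C_h$ minimize $E(h,\cdot)$. The minimum exists because only finitely many coalitions exceed any given positive mass. The block alone does not block firmly, so $U_h(C_h)\ge-1$.

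*Case 1: $C_{-1}=C_1=C$.* Lemma 3.1(c) applies, so $|\bar C|=O(1)$. Fix $h$ and let $S=G_h\cup\bar C$. Lemma 3.1(a) gives $U_h(S)=|S|-M+O(1/M)$.

Members of $\bar C$ currently have error at least $T/|\bar C|\ge\sqrt M$, and they have error $O(1)$ in $S$. The other members of $S$ lie in $C$ and satisfy $hx\ge1$. Their saving $E(x,C)-E(x,S)$ is affine in $x$, and its slope $2(x_S-x_C)$ has the sign of $h$. So each saves at least $\frac2M(U_h(S)-U_h(C))$. Since $S$ does not block firmly, (2) follows.

*Case 2: $C_{-1}\ne C_1$.* From $E(h,C_h)\le(T+2)/M$ we get $|C_h|\ge M-1$ for both $h$. Hence $|C_h|\le M+\Lambda+1$, and
$$(x_{C_h}-h)^2\le\frac{T+2}M-\frac T{M+\Lambda+1}=O(1/M).$$
This gives $\sigma_h(C_h)=O(\sqrt M)$.

Suppose $|C_h|\le|G_h|-1/16$. We show that $G_h$ blocks firmly by considering its three kinds of members.

- A member outside $C_{-1}\cup C_1$ is in a coalition of mass $O(1)$. Her error falls from at least $\sqrt M$ to $O(1)$.
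- A member of $C_{-h}$ at $x$ saves $(x+h)^2-(x-h)^2-O(M^{-1/2})\ge3$.
- A member of $C_h$ at $h+\xi$ has $h\xi\ge0$. The set $G_h$ maximizes $h\sigma_h$ over all coalitions, so $\xi\sigma_h(C_h)\le\xi\sigma_h(G_h)=O(1)$. By (1), she saves at least
$$\big(T-2\xi\sigma_h(G_h)\big)\Big(\frac1{|C_h|}-\frac1{|G_h|}\Big)-O(M^{-2})\ge\frac1{8M}-O(M^{-2}).$$

This contradiction shows that $|C_h|>|G_h|-1/16$ for both $h$. The upper bounds follow from $|C_{-1}|+|C_1|\le|G_{-1}|+|G_1|$. ∎

**Proof of Theorem 3.3.** Suppose a structure is not firmly blocked, and apply Lemma 3.2 with $\eta=9/8$.

If it is split, every member of $P\cup Q$ has error at least $T/(M+17/16)$, and hence utility at most $17/16+O(1/M)$. The coalition $P\cup Q$ gives utility $9/8$, so it blocks firmly.

If it is merged, let $C$ omit masses $p$ from $P$ and $q$ from $Q$. Let it contain mass $v\le1$ at $-2$ and mass $u\le1$ at $10$. In Lemma 3.1(b),
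$$k=u+v-p-q,\qquad\sigma_0(C)=p-q-2v+10u.$$
The quantity $|G_h\cup\bar C|-M$ equals $2-u+q$ for $h=-1$ and $2-v+p$ for $h=1$. After multiplication by $8$, the inequalities (2) become
$$10v-30u-6(p+q)\ge7-O(1/M),$$
$$2v+42u-6(p+q)\ge7-O(1/M).$$
The first gives $u\le1/10+O(1/M)$, and the second gives $u\ge5/42-O(1/M)$. These are incompatible for large $M$. ∎

**Proof of Corollary 3.4.** Fix a large $M$. Let the new locations $x'$ satisfy $\int|x'-x|\le\delta^2$. Given a structure, take a coalition $S$ that blocks it firmly under $x$. Remove the members who moved by more than $\delta$, and call the result $S'$. The removed mass is at most $\delta$.

Since $|S|\ge M$, the new errors in $S'$ differ from the old errors in $S$ by $O(\delta)$. In particular, they are below $200$. A member whose current coalition has mass less than $1$ has error above $T>200$, so she gains. Every other coalition has its mean moved by at most $\delta^2$, so the current errors of the other members of $S'$ change by $O(\delta)$. Thus $S'$ blocks when $\delta$ is sufficiently small compared with $M^{-2}$.

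Now replace each of the four point masses by a Gaussian with the same mass and center and with standard deviation $s$. The monotone map from this density to the four-point measure minimizes $L^1$ transport cost, so its cost is at most $(2M+2)s$. For small $s$, the first part applies. ∎

### A.2 Omitted Proofs for Section 4

In the base instance, the locations of $u$ members of $R$ and $v$ members of $L$ sum to
$$-\kappa w+Dz,\qquad\text{where } w=u+v,\quad z=(c+1)u-cv.\tag{6}$$
If $z=0$, then $(u,v)$ is an integer multiple of $(c,c+1)$, so $\kappa$ divides $w$.

**Proof of Lemma 4.2.** Let the coalition have $M+p$ agents at $-1$, $M+q$ agents at $1$, and $w$ far agents. Then $p\le0$, $q\le\kappa$ and $w\le\kappa^2$. Its size is $2M+k$ and its moment about $0$ is $\sigma$, where
$$k=p+q+w,\qquad\sigma=q-p-\kappa w+Dz.$$
Lemma 3.1(b) and (c) give $k-2|\sigma|>-1$. By integrality, $k\ge2|\sigma|$.

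In particular $k\ge0$, so $|p|,|q|,k\le2\kappa^2$ and $|\sigma|\le\kappa^2$. Therefore $D|z|\le5\kappa^2+\kappa^3<D$, and $z=0$. The inequalities $k\pm2\sigma\ge0$ now read
$$3q-p\ge(2\kappa-1)w,\qquad3p-q\ge-(2\kappa+1)w.$$
Three times the first plus the second gives $8q\ge4(\kappa-1)w$. Hence $w\le2\kappa/(\kappa-1)<\kappa$. As $\kappa$ divides $w$, we get $w=0$. Then $p\le3q\le9p$ and $p\le0$ force $p=q=0$. ∎

**Proof of Lemma 4.3.** Take a structure that is not firmly blocked.

Suppose it is merged. Since $|G_h|=M+\eta$, inequality (2) and Lemma 4.2 show that $C$ has the form $S_J$. Then $U_1(C)=\eta+O(1/M)$, whereas $|G_1\cup\bar C|-M=2\eta$. This contradicts (2).

So it is split. By integrality, both $C_h$ have size $m$, and together they contain all agents.

Suppose an agent at $h$ lies in $C_{-h}$. She saves at least $3$ by joining $C_h$, and her arrival leaves $\sigma_h(C_h)$ unchanged. By (1), each member of $C_h$ saves at least
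$$\frac{T_0-O(\sqrt M)}{m(m+1)}\ge\frac1M.$$
The enlarged coalition would block firmly. Hence $P\subseteq C_{-1}$ and $Q\cup F\subseteq C_1$.

It follows that $C_{-1}$ has $(c+1)\kappa$ far agents and $C_1$ has $c\kappa$. Let $z$ be the value in (6) for $C_{-1}$. The value for $C_1$ is $-z$, so
$$\sigma_{-1}(C_{-1})=-e+Dz,\qquad\sigma_1(C_1)=-e-Dz.$$
If $z\ne0$, both moments exceed $2e$ in absolute value. By (4), every member of $P\cup Q$ would then save at least $3e^2/m^2\ge M^{-2}$ in $P\cup Q$. Thus $z=0$, and the structure is canonical. ∎

**Proof of Lemma 4.4.** Write $\sigma_h(C_h)=-e+\phi_h$. The construction gives
$$\phi_{-1}=\varepsilon\lambda\big(A-a(I)+(c+1)g\big)+\zeta_{-1},$$
$$\phi_1=\varepsilon\lambda\big(a(I)+cg\big)-\varepsilon MB+\zeta_1,$$
where the terms $\zeta_h\in[0,\varepsilon)$ come from step 4. The mean of $S_J$ is $y=-\varepsilon b(J)/2$. Therefore
$$E(h,C_h)=\frac{e^2}{m^2}+\frac Tm-\frac{\phi_h}\lambda+\frac{\phi_h^2}{m^2},\qquad E(h,S_J)=1+\frac T{2M}+h\varepsilon b(J)+y^2.$$
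By (4) and step 5, their difference is
$$\varepsilon\tau-\frac{\phi_h}\lambda-h\varepsilon b(J)+\frac{\phi_h^2}{m^2}-y^2.$$
The definitions of $g$ and $\tau$ give
$$\tau-A-(c+1)g=\tfrac12-t,\qquad\tau-cg+MB/\lambda=\tfrac12+t.$$
Substitution yields the stated main term. Since $|\phi_h|,|y|\le\varepsilon W$, the remainder has absolute value at most $\varepsilon/\lambda+\varepsilon^2W^2<\varepsilon/4$. ∎

**Proof of Lemma 4.5.** Let $S$ weakly block in the perturbed instance. Until the last step, we compute in the base instance, where no member of $S$ loses more than $O(M^{-3})$.

All errors in a canonical structure are $O(1)$. A coalition of far agents alone gives error at least $T_0/\kappa^2$, so $S$ contains an agent at $-1$ or at $1$. If it contains agents at both, then $U_h(S)\ge\eta-O(1/M)$ for both $h$, and Lemma 4.2 finishes the proof.

Suppose instead that $S$ contains agents at $h$ but none at $-h$. Then $\sigma_h(S)=O(1)$ and $|S|\le m+\kappa^2$. Moreover $T_0/|S|\le T_0/m+O(M^{-2})$, which forces $|S|\ge m$. Since $C_h$ contains all agents at $h$, the coalition $S$ has at least as many far agents as $C_h$.

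Call a far agent *opposite* if she lies in $G_{-h}$. An opposite agent in $C_{-h}$ would lose at least $3$ in $S$. Hence all opposite members of $S$ come from $C_h$.

There is at least one opposite member. Otherwise $S=G_h$, which has size $m$ and $|\sigma_h(S)|\ge D>2e$, and the block at $h$ would lose at least $3e^2/m^2$.

Compared with $C_h$, the coalition $S$ has no more opposite far agents and no fewer of the other far agents. Every far agent is at distance at least $D$ from $h$. So if either count differs, then
$$h\big(\sigma_h(S)-\sigma_h(C_h)\big)\ge D.$$
An opposite member at $h+\xi$ has $h\xi\le-D$. By (1), she would lose at least $2(D^2-\kappa^2)/M-O(M^{-2})$, which is impossible. So both counts agree, $|S|=m$, and $S$ contains every agent at $h$.

The intersection $S\cap C_h$ contains a member of $L$. For $h=1$, this holds because members of $L$ are opposite. For $h=-1$, it holds because both coalitions contain $(c+1)^2>|L|/2$ members of $L$.

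Now return to the perturbed instance. The coalitions $S$ and $C_h$ have equal size, and both means are $h-e/m+O(M^{-3})$. They share the block at $h$, which lies to the right of both means. They also share a member of $L$, who lies to the left of both. If the means differed, one of these would strictly lose, so the means are equal.

The difference between the two sums of locations is $\varepsilon(\lambda j+\rho)$. Here $j$ is an integer, and $\rho$ is a signed sum of the distinct powers of two in step 4. We have $|\rho|<1<\lambda$, and $\rho=0$ only if the two sets of far agents coincide. Equal means therefore force $S=C_h$, which does not weakly block. ∎

**Proof of Theorem 4.1.** Both problems are in $\Sigma_2^p$, since blocking and weak blocking by a given coalition can be checked in polynomial time. The perturbed instance has polynomially many agents, and its numbers have polynomial bit length and are computable in polynomial time.

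Suppose (3) holds with witness $I$. Each canonical coalition has at least $c$ places for members of $R$. So there is a canonical structure in which the items placed in $C_1$ are exactly those of $I$. By Lemma 4.4, every $S_J$ strictly hurts its members from $P$ or its members from $Q$. By Lemma 4.5, the structure is in the strict core.

Suppose (3) fails. Every non-canonical structure is blocked, by Lemma 4.3. Given a canonical structure, choose $J$ with $a(R\cap C_1)+b(J)=t$. By Lemma 4.4, the members of $S_J$ from $P$ and $Q$ strictly gain. The members of $J$ lie weakly to the left of $1$, and $E(x,C_1)-E(x,S_J)$ is decreasing in $x$, so they gain too. Hence the core is empty.

Embedding the line in $\mathbb R^d$ gives the result for every $d$. ∎

### A.3 Omitted Proofs for Section 5

In this section, implied constants are absolute. The starting configuration has the following values.

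| $i$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $\lVert g_i-h_i\rVert^2=\lVert g_i-h_{i+1}\rVert^2$ | 12100 | 8010 | 10000 |
| $\lVert g_i-h_{i+2}\rVert^2$ | 34900 | 31770 | 40360 |
| $\lVert h_i-h_{i+1}\rVert^2$ | 43560 | 32040 | 36000 |
| $\langle g_i-h_i,\ g_{i-1}-h_i\rangle$ | 0 | 2310 | 420 |

Two properties therefore hold throughout a fixed neighborhood of this configuration.

**(P1)** The other blocks and the non-adjacent guest are at squared distance more than $31000$ from $h_i$.

**(P2)** Let $\xi$ be the offset from $h_i$ of an adjacent guest, and let $\sigma$ be the sum of the offsets of any set of adjacent guests. Then $2\langle\xi,\sigma\rangle<T$. If the set excludes that guest, then $2\langle\xi,\sigma\rangle+\|\xi\|^2<T$.

**Proof of Lemma 5.2.** Consider a block of size $N$ and two guests with offsets $\xi$ and $\upsilon$. The error of the first guest, without and with the second, is respectively
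$$\frac{N^2\|\xi\|^2}{(N+1)^2}+\frac T{N+1},\qquad\frac{\|(N+1)\xi-\upsilon\|^2}{(N+2)^2}+\frac T{N+2}.$$
Call the first value minus the second her *bonus* $\beta_N(\xi,\upsilon)$. Expanding gives
$$\beta_N(\xi,\upsilon)=\frac{2\langle\xi,\upsilon\rangle}N+O(N^{-2}),\tag{7}$$
$$\beta_N(\upsilon,\xi)-\beta_N(\xi,\upsilon)=\frac{N\big(\|\xi\|^2-\|\upsilon\|^2\big)}{(N+1)^2(N+2)}.\tag{8}$$
By (7) and the table, for $i=1,2$ both bonuses at $H_i$ lie in $(2/N_i,\,10^4/N_i)$. This holds throughout a fixed neighborhood when $N_i$ is large.

We make four adjustments. By the intermediate value theorem, each needs a displacement of only $O(1/N_0)$. For the first, this follows from (7). For the others, it follows because a lone guest's error is her squared distance to the block plus $O(1/N_0)$, and her two distances start out equal.

1. Move $g_2$ horizontally until the bonus of guest $0$ at $H_0$ is zero. By (8), the bonus $\rho$ of guest $2$ at $H_0$ is then positive and $O(N_0^{-2})$.
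2. Take $N_2>2\cdot10^4/\rho$. Move $h_2$ along the line through $g_2$ until $\mathrm{away}_2-\mathrm{home}_2=\rho/2$.
3. Take $N_1>10^4N_2$. Move $h_1$ along the line through $g_0$ until $\mathrm{away}_0-\mathrm{home}_0=1/N_1$.
4. Move $g_1$ parallel to $h_2-h_1$ until $\mathrm{away}_1-\mathrm{home}_1=1/N_2$.

No step disturbs an earlier equality. The outcome is as follows.

| Guest | Home bonus | $\mathrm{away}_i-\mathrm{home}_i$ | Away bonus |
|---|---|---|---|
| $0$ | $0$ | $1/N_1$ | more than $2/N_1$ |
| $1$ | in $(0,1/N_2)$ | $1/N_2$ | more than $2/N_2$ |
| $2$ | in $(0,\rho/2)$ | $\rho/2$ | $\rho$ |

In each row, the away bonus exceeds the sum of the other two entries. This gives (5). ∎

**Proof of Lemma 5.3.** Treat the blocks in the order $H_1,H_2,H_0$. Let the current block $H$ have size $N$ and location $h$. By induction, it shares no coalition with a larger block. Let $r$ be the number of guests and members of smaller blocks.

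At most one coalition consists solely of members of $H$. If there were two, a member of the weakly smaller one would move to the other. So $H$ meets at most $r+1$ coalitions, and one of them contains at least $N/(r+1)$ members of $H$ and at most $r$ other agents. Its error at $h$ tends to zero as $N\to\infty$ with $r$ fixed.

Let $C$ minimize $E(h,\cdot)$ among the coalitions meeting $H$. By the order in which the sizes were chosen, we may assume that $x_C$ is as close to $h$ as we wish. No member has error above $T$, since she could leave to be alone. By (P1), $C$ therefore contains only members of $H$ and adjacent guests.

Suppose a member of $H$ lies outside $C$. Adding her leaves $\sigma_h(C)$ unchanged. By (1) and (P2), it strictly lowers the error of every member of $C$. Her own current error is at least $E(h,C)$, so she strictly gains as well. This contradicts individual stability, so $H\subseteq C$. ∎

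**Proof of Theorem 5.1.** Suppose there is an individually stable structure, and apply Lemma 5.3.

The coalition of a block always accepts an adjacent guest. An incumbent guest agrees by (5). If the coalition has size $s$ and moment $\sigma$ about the block, then by (P2) the new error of the block is less than
$$\frac{\|\sigma\|^2+T}{(s+1)^2}+\frac T{s+1}<\frac{\|\sigma\|^2}{s^2}+\frac Ts.$$

No coalition consists only of guests. In such a coalition with one or two members, each has error at least $15000$ and gains by going home. With three members, guest $1$ has error at least $10000$ and gains by going home.

So every guest is at home or away, and is free to switch. If guest $i+1$ is at home, then guest $i$ must be away, because $\mathrm{away}_i^+$ is below both of her home errors. If guest $i+1$ is away, then guest $i$ must be at home, because $\mathrm{away}_i$ is above both. The two states would have to alternate around a cycle of length three, which is impossible. ∎
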